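\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\e}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\title{\bf Bellman's principle of optimality for delayed stochastic recursive
control with non-Lipschitz generator: a sharp threshold at H\"older exponent $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
For delayed stochastic recursive control with a monotonic non-Lipschitz generator,
dynamic programming is known as an identity between values. We ask whether an optimal
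control remains optimal at later times. The volatility is assumed bounded, uniformly
elliptic and uncontrolled, and the decrease of the generator in the utility variable
is locally dominated by that of a single function with modulus of continuity $\omega$.
We find an integral test on $\omega$ which is necessary and sufficient for the
following to hold in all such problems: an optimal control stays optimal until the
maximized generator, taken at $z=0$, vanishes. For H\"older moduli the test says that
the exponent is at least $1/2$. When it fails, every positive delay admits a problem
with a strictly negative generator and a Lipschitz feedback that is optimal initially
and almost surely suboptimal at each intermediate time. Without delay, if the data are
H\"older in time and the maximized generator does not vanish, an optimal Lipschitz
feedback stays optimal for every positive H\"older exponent. The main tool is an
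occupation estimate for It\^o processes with non-vanishing drift whose volatility is
comparable to a semimartingale and may degenerate.

\medskip
\noindent{\bf Key words:} delayed stochastic recursive control, non-Lipschitz
generator, principle of optimality, strict comparison theorem, occupation time.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 90C39, 60H10, 60J55.

\section{Introduction}

In stochastic recursive control, which goes back to Duffie--Epstein \cite{DE} and Peng
\cite{Peng}, a control is evaluated by a backward stochastic differential equation
(BSDE, for short). The dynamic programming principle has been extended to generators
that are only continuous and monotonic in the utility variable. Pu--Zhang \cite{PZ} and
Zhuo--Dong--Pu \cite{ZDP} treated diffusions, Wen--Wu--Zhang \cite{WWZ} treated systems
with delay, and Wu--Zhang \cite{WZ} recently treated jumps.

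These results are identities for the value function, and they rest on the weak
comparison theorem. Bellman's principle of optimality is a statement about controls:
the remainder of an optimal control is optimal. It requires strict comparison, which is
classical for Lipschitz generators (El Karoui--Peng--Quenez \cite{EPQ}).
Klimsiak--Rzymowski \cite{KR} give a sufficient condition for it in the monotonic
setting. In general it fails (see Pardoux--R\u a\c scanu \cite[Chapter 5]{PR}), since
solutions of $y'=\sqrt{|y|}$ can branch at the equilibrium $y=0$. On the other hand,
solutions of a scalar autonomous ODE with continuous right-hand side can branch
\emph{only} at an equilibrium. This suggests a question that we have not found in the
literature: can an optimal control cease to be optimal away from an equilibrium of the
utility?

We study it for the problem of \cite{WWZ} with uncontrolled volatility. The state and
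the utility solve
\begin{align}
dX(s)&=b(s,X_s,v(s))ds+\sigma(s,X_s)dW(s),\quad s\in[t,T],\qquad X_t=\gamma,\label{state}\\
Y^v(s)&=\Phi(X_T)+\int_s^Tg(r,X_r,Y^v(r),Z^v(r),v(r))dr-\int_s^TZ^v(r)dW(r),\label{bsde}
\end{align}
where $X_s$ is the segment of $X$ on $[s-\delta,s]$ and $v$ takes values in a compact
set $U$. The value function is $u(t,\gamma)=\operatorname{esssup}_vY^v(t)$. A control is
optimal if $Y^v(t)=u(t,\gamma)$ a.s., and it is still optimal at time $s$ if
$Y^v(s)=u(s,X_s)$. The equilibria are the zeros of
\[
G(s,\gamma,y)=\max_{v\in U}g(s,\gamma,y,0,v).
\]
Let $\sigma$ be bounded and uniformly elliptic, and let $\omega$ be the modulus of $g$
in $y$ in the sense of (H4) below. The answer is decided by the test
\begin{equation}\label{O}
\int_0^1\frac{d\e}{\e I(\e)}=\infty,\qquad\text{where}\quad
I(\e)=\int_\e^\infty\frac{\omega(y)}{y^{3/2}}\,dy.
\end{equation}
For $\omega(y)=y^\alpha\wedge1$ it holds exactly when $\alpha\ge1/2$. It fails for
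$\omega(y)\asymp\sqrt y\,(\log\frac1y)^a$ with any $a>0$. It is thus much weaker than
the Osgood condition $\int_0dy/\omega(y)=\infty$, which excludes every $\alpha<1$.

Under \eqref{O}, an optimal control stays optimal until $G$ vanishes along the value
process (Theorem \ref{main}). If \eqref{O} fails and $\delta>0$, a Lipschitz feedback
can be optimal initially and lose optimality at once, although $G<0$ everywhere
(Theorem \ref{sharp}). For feedback controls this is caused by the delay. If $\delta=0$,
the data are H\"older in time and $G$ does not vanish, any positive H\"older exponent
suffices (Theorem \ref{nodelay}). Each theorem has a parallel statement on the strict
monotonicity of $u$ with respect to $\Phi$.

The difficulty is that the value process $V(s)=u(s,X_s)$ is degenerate wherever the
gradient of $u$ vanishes, and it may linger there near a singularity of $g$. The
Krylov estimate for BSDEs of Bahlali--Eddahbi--Ouknine \cite{BEO} carries the weight
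$|Z|^2$ and does not see this set. Likewise, the strong comparison theorem of
Kozlov--Nazarov \cite{KN} for elliptic equations with rough nonlinearities assumes
non-vanishing gradients. We proceed in two stages. First we show that the size of the
volatility of $V$ is comparable to a semimartingale. Here we follow the discretization
and conditional variation method of Ma--Zhang \cite{MZ}, and adapt it to delayed
coefficients and monotonic generators. Then we prove an occupation estimate, in the
spirit of Norris' lemma \cite{Norris}, which combines this fact with the non-vanishing
drift. After localization, it bounds the expected time spent in an open set $D$ by
$C|D|^{1/2}$.

Section \ref{s2} fixes the assumptions. Section \ref{s3} contains the three theorems,
and Section \ref{s4} applies the first to a delayed consumption model. The lemmas are
proved in Section \ref{s5}.

\section{Preliminaries}\label{s2}

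Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mathscr F,\PP)$ with augmented
filtration $(\mathscr F_s)$. Admissible controls are progressively measurable processes
with values in $U$. We view segments as elements of $\C=C([-\delta,0];\R^n)$, with the
supremum norm $\|\cdot\|$. Gradients and $z$ are row vectors. The constants $c,C>0$ may
change from line to line. A \emph{modulus} is a bounded, continuous, concave and
nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$.

\begin{itemize}
\item[(H1)] $b$ and $\sigma$ are continuous, and Lipschitz in $(\gamma,v)$ uniformly in $s$.
\item[(H2)] $\Phi$ is Lipschitz. The generator $g$ is continuous, and Lipschitz in
$(\gamma,z)$ uniformly in the other variables. For some $\mu\ge0$ and $m\ge1$, the map
$y\mapsto g(s,\gamma,y,z,v)-\mu y$ is nonincreasing, and
$|g(s,\gamma,y,z,v)-g(s,\gamma,0,z,v)|\le C(1+|y|^m)$.
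\item[(H3)] $\sigma$ is bounded and independent of $v$, and $\sigma\sigma^*\ge c\,\mathrm{Id}$.
\item[(H4)] For each $N$ there are $C_N$ and a nondecreasing $\kappa:\R\to\R$ such that
$\kappa(y)-\kappa(y')\le C_N\,\omega(y-y')$ for all $y'\le y$, and
\[
g(s,\gamma,y',z,v)-g(s,\gamma,y,z,v)\le\kappa(y)-\kappa(y')
\]
for all $s,z,v$ whenever $\|\gamma\|\le N$ and $-N\le y'\le y\le N$.
\end{itemize}
Conditions (H1)--(H2) are (A1)--(A6) of \cite{WWZ}. As an example of (H4), let
$g=g_0(y)+g_1$, where $g_0$ is nonincreasing with local modulus $\omega$, and $g_1$ is
locally Lipschitz in $y$ uniformly in the other variables.

We use the standard theory of BSDEs with continuous generators that are monotonic and
of polynomial growth in $y$ and Lipschitz in $z$ (Pardoux \cite{Pardoux}, Briand et al.\
\cite{BDHPS}). Solutions are unique, they have moments of all orders when the data do,
and weak comparison holds. For two sets of data $(\xi,f)$ and $(\xi',f')$,
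\begin{equation}\label{stab}
\E\Big[\sup_s|Y-Y'|^2+\int_t^T|Z-Z'|^2ds\Big]\le
C\,\E\Big[|\xi-\xi'|^2+\int_t^T|f-f'|^2(s,Y',Z')ds\Big],
\end{equation}
where $C$ depends only on $T$ and the monotonicity and Lipschitz constants of $f$.

Fix $v_0\in U$ and put
\[
b_0=b(\cdot,\cdot,v_0),\qquad \theta=\sigma^*(\sigma\sigma^*)^{-1}(b-b_0),\qquad
H(s,\gamma,y,z)=\max_{v\in U}\{g(s,\gamma,y,z,v)+z\theta(s,\gamma,v)\}.
\]
Then $G=H|_{z=0}$, and $\theta$ is bounded and Lipschitz in $\gamma$. The function $H$
inherits from $g$ the conditions on $y$ in (H2) and (H4). We fix $K$ such that
$|\theta|\le K/2$, and $H$ is Lipschitz with constant $K/2$ in $z$ and with constant
$K(1+|z|)$ in $\gamma$.

For a control $v$, the process $B=W+\int_t^\cdot\theta(s,X_s,v(s))ds$ is a Brownian
motion under an equivalent measure $\QQ$, and $dX=b_0\,ds+\sigma\,dB$. Let $(V,\hat Z)$ solve
\begin{equation}\label{V}
dV(s)=-H(s,X_s,V(s),\hat Z(s))ds+\hat Z(s)dB(s),\qquad V(T)=\Phi(X_T).
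\end{equation}
The next representation is familiar for Lipschitz data (cf.\
Fuhrman--Masiero--Tessitore \cite{FMT}).

\begin{lem}\label{value}
Assume (H1)--(H3). Then $V(s)=u(s,X_s)$ and $Y^v(s)\le V(s)$ a.s., for all $s\in[t,T]$.
\end{lem}

We call $\Delta=V-Y$ a \emph{gap process} if $\Delta\ge0$ and $dY=-\mathfrak f\,ds+Z\,dB$
with $\mathfrak f(s)\le H(s,X_s,Y(s),Z(s))$. One example is $Y=Y^v$. Another is
$Y(s)=u'(s,X_s)$, where $u'$ is the value function for a Lipschitz terminal reward
$\Phi'\le\Phi$. We always use the continuous versions of these processes.

\section{Main results}\label{s3}

\subsection{Principle of optimality}

We need three lemmas. The first bounds the growth of a gap by an occupation integral.
For $\kappa$ as in (H4) and $\e>0$, put
\[
\chi(x)=1-\big((1-x)^+\big)^2,\qquad f_\e(y)=\frac{\kappa(y)-\kappa(y-\e)}{\e}.
\]
The function $y\mapsto\e^{-1}\int_{y-\e}^y\kappa$ is a primitive of $f_\e$. Hence
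\begin{equation}\label{fe}
0\le f_\e\le C_N\frac{\omega(\e)}{\e},\qquad
\int_y^{y+l}f_\e\le C_N\,\omega(l)\quad(y\in\R,\ l>0).
\end{equation}

\begin{lem}\label{gap}
Assume (H1)--(H4). Let $\Delta=V-Y$ be a gap process, and let $\rho\le\tau$ be stopping
times such that $\|X_s\|,|V(s)|,|Y(s)|\le N$ for $\rho\le s<\tau$. Then
\[
\E\big[\chi(\Delta(\tau)/\e)-\chi(\Delta(\rho)/\e)\big]\le
\E\int_\rho^\tau\big[K^2+2f_\e(V(s))\big]ds.
\]
\end{lem}

\begin{lem}\label{semi}
Assume (H1)--(H3). There is a nonnegative c\`adl\`ag semimartingale
$R=R(t)+A+\int_t^\cdot q\,dW$, with $A$ of finite variation, such that
$cR\le|\hat Z|\le CR$, $ds\otimes d\PP$-a.e.
\end{lem}

\begin{lem}[Occupation estimate]\label{occ}
Let $V$ be any real It\^o process, $dV=\beta\,ds+Z\,dW$. Let
$R=R(t)+A+\int_t^\cdot q\,dW$, with $A$ adapted, c\`adl\`ag and of finite variation. Let
$\rho\le\tau\le T$ be stopping times. Suppose that on $\{\rho<\tau\}$ we have
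$0\le R\le N$ throughout $[\rho,\tau]$, and a.e.\ on this interval
\[
\beta\ge c-K|Z|,\qquad K^{-1}R\le|Z|\le KR.
\]
Let $f\ge0$ be continuous, bounded and integrable, with primitive $\bar f$. Suppose that
$\int_y^{y+r^2}f\le r^2\psi(r)$ for all $y\in\R$ and $r>0$, where $\psi$ is continuous,
nonincreasing and integrable on $[0,\infty)$. Put $\nu=K^2/c$ and
\[
F(y,r)=\int_0^\infty\bar f(y-\nu r^2a)e^{-a}da,\qquad
\Psi(r)=\int_r^N\!\!\int_x^\infty\psi(x')\,dx'dx.
\]
There are $c_0,C_1,C_2>0$, depending only on $c$ and $K$, such that
$\Lambda=F+C_1\Psi$ satisfies
\[
c_0\,\E\int_\rho^\tau f(V)ds\le
\E\big[\Lambda(V(\tau),R(\tau))-\Lambda(V(\rho),R(\rho))\big]
+C_2\|\psi\|_{L^1}\E\big[\tau-\rho+\Var_{(\rho,\tau]}A\big].
\]
\end{lem}

If $D$ is open with $|D|\le1$, we may let $f\uparrow1_D$ with
$\psi(r)=1\wedge(|D|/r^2)$. This gives
$\E\int_\rho^\tau1_D(V)ds\le C(1+N+T+\E\Var_{(\rho,\tau]}A)\,|D|^{1/2}$.
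The square of a Brownian motion shows that the power $1/2$ cannot be raised.

\begin{thm}[Principle of optimality]\label{main}
Assume (H1)--(H4) and \eqref{O}. Fix $(t,\gamma)$ and a control $v$, and let
\[
\tau_*=\inf\{s\ge t:G(s,X_s,u(s,X_s))=0\}\wedge T.
\]
\begin{itemize}
\item[(i)] If $v$ is optimal, then $Y^v(s)=u(s,X_s)$ for $t\le s\le\tau_*$, a.s.
\item[(ii)] If $\Phi'\le\Phi$ is Lipschitz and $u'(t,\gamma)=u(t,\gamma)$, then
$u'(s,X_s)=u(s,X_s)$ for $t\le s\le\tau_*$, a.s.
\end{itemize}
In particular, if $G$ has no zeros, then optimal controls remain optimal up to $T$, and
in (ii) we have $\Phi'(X_T)=\Phi(X_T)$ a.s.
\end{thm}

\begin{proof}
In both cases we have a gap process with $\Delta(t)=0$. Let
$\rho=\inf\{s\ge t:\Delta(s)>0\}\wedge T$, and suppose that $\PP(\rho<\tau_*)>0$.
Write $G(s)=G(s,X_s,V(s))$, and take $R$ from Lemma \ref{semi}.

\medskip
\textbf{Step 1.} We localize. There are $c,N>0$ and an event $\Gamma\in\mathscr F_\rho$
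of probability $\pi>0$ on which $\rho<T$, $\|X_\rho\|+|V(\rho)|+R(\rho)<N$,
$|G(\rho)|>c$, and $G(\rho)$ has a fixed sign. We treat $G(\rho)<-c$. For the other
sign, apply Lemma \ref{occ} below to $-V$ and $f_\e(-\cdot)$.

Off $\Gamma$ put $\tau=\rho$. On $\Gamma$, let $\tau$ be the minimum of $T$ and the
first time $s\ge\rho$ at which
\[
G(s)\ge-c,\quad\text{or}\quad\|X_s\|+|V(s)|+R(s)\ge N,\quad\text{or}\quad
\Delta(s)\ge1,\quad\text{or}\quad\Var_{(\rho,s]}A\ge1.
\]
By right continuity, $\tau>\rho$ on $\Gamma$. On $\Gamma$ we remove from $A$ and $R$
their jump at $\tau$. Then $0\le R\le N$ on $[\rho,\tau]$ and $\Var_{(\rho,\tau]}A\le1$.

Under $\PP$ the drift of $V$ is $\beta=-H(s,X_s,V,\hat Z)+\hat Z\theta$, so
$\beta\ge c-K|\hat Z|$ on $[\rho,\tau]$. After enlarging $K$, the hypotheses of Lemma
\ref{occ} on $V$ and $R$ hold there. We take $\kappa$ from (H4) with $N+1$ in place of $N$.

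\medskip
\textbf{Step 2.} We estimate the passage of $\Delta$ through one dyadic level. Put
\[
\e_j=2^{-j},\qquad \tau_j=\inf\{s\ge\rho:\Delta(s)\ge\e_j\}\wedge\tau,\qquad
\Gamma_j=\Gamma\cap\{\Delta(\tau_j)=\e_j\}.
\]
By the definition of $\rho$, we have $\tau_j\downarrow\rho$ and $\Gamma_j\uparrow\Gamma$.
Off $\Gamma_{j+1}$ we have $\tau_j=\tau_{j+1}$. Since $\chi(1)=1$ and $\chi(1/2)=3/4$,
Lemma \ref{gap} gives
\begin{equation}\label{level}
\PP(\Gamma_j)-\tfrac34\PP(\Gamma_{j+1})\le K^2\,\E[\tau_j-\tau_{j+1}]
+2\,\E\int_{\tau_{j+1}}^{\tau_j}f_{\e_j}(V)ds.
\end{equation}
The left side tends to $\pi/4$, and the first term on the right tends to $0$.

By \eqref{fe}, Lemma \ref{occ} applies to $f_{\e_j}$ on $[\tau_{j+1},\tau_j]$ with
\[
\psi_j(r)=C\,\frac{\omega(r^2\vee\e_j)}{r^2\vee\e_j},\qquad
\|\psi_j\|_{L^1}=C\Big(\frac{\omega(\e_j)}{\sqrt{\e_j}}+\frac{I(\e_j)}2\Big)\le CI(\e_j).
\]
This function is nonincreasing because $\omega$ is concave. Let $F_j,\Psi_j$ be the
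corresponding functions. By \eqref{fe} and Jensen's inequality,
\[
|F_j(y,r)-F_j(y',r')|\le C\omega\big(|y-y'|+\nu|r^2-r'^2|\big)
\]
uniformly in $j$. As $V$ and $R$ are right continuous at $\rho$, the expected increment
of $F_j(V,R)$ over $[\tau_{j+1},\tau_j]$ tends to $0$ by bounded convergence.

Next, $\psi_{j+1}\ge\psi_j$, with equality for $r^2\ge\e_j$. Therefore
\[
0\le\Psi_{j+1}-\Psi_j\le\int_0^{\sqrt{\e_j}}x\,\psi_{j+1}(x)dx\le C\omega(\e_{j+1})
\quad\text{on }[0,N].
\]
With $x_j=\E[\Psi_j(R(\tau_j))1_\Gamma]\ge0$, the expected increment of $\Psi_j(R)$ over
$[\tau_{j+1},\tau_j]$ is thus at most $x_j-x_{j+1}+o(1)$. Put
$\Theta_j=\E[\tau_j-\tau_{j+1}+\Var_{(\tau_{j+1},\tau_j]}A]$, so that
$\sum_j\Theta_j\le T+1$. Then \eqref{level} yields constants $C_3,C_4>0$ and $j_0$ such that
\begin{equation}\label{key}
\frac\pi8\le C_3(x_j-x_{j+1})+C_4I(\e_j)\Theta_j,\qquad j\ge j_0.
\end{equation}

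\medskip
\textbf{Step 3.} We sum over the levels. The sequence $a_j=1/I(\e_j)$ is nonincreasing,
so $a_j(x_j-x_{j+1})\le a_jx_j-a_{j+1}x_{j+1}$. Multiplying \eqref{key} by $a_j$ and
summing, we obtain
\[
\frac\pi8\sum_{j\ge j_0}\frac1{I(2^{-j})}\le C_3a_{j_0}x_{j_0}+C_4(T+1)<\infty.
\]
Since $I$ is monotone, this contradicts \eqref{O}. Hence $\rho\ge\tau_*$ a.s.
\end{proof}

\begin{rmk}\rm
One cannot go beyond $\tau_*$. Take $U=[0,1]$, $\Phi=0$ and $g=-\sgn(y)|y|^\alpha-v$
with $0<\alpha<1$. Then $u=0$. The control $1_{[T-h,T]}$ has negative utility on
$[T-h,T)$, but its utility is $0$ up to time $T-h-h^{1-\alpha}/(1-\alpha)$.

It also matters that $\kappa$ in (H4) depends on $y$ alone. The data
$g=-1-\sgn(y-s)|y-s|^\alpha-v$ and $\Phi=T$ reduce to the previous example through
$Y^v(s)-s$, and now $G=-1$ along the value process.
\end{rmk}

\subsection{Sharpness of the integral test}

\begin{thm}\label{sharp}
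Let $\omega$ be a modulus for which \eqref{O} fails. Let $\delta>0$ and
$0<T-t\le\delta\wedge1$. Take $n=d=1$, $b=0$, $\sigma=1$, $U=[0,1]$ and $\gamma=0$.
There are $\Phi$ and a strictly negative generator $g(\gamma,y,v)$ satisfying (H2) and
(H4), and a Lipschitz map $\mathbf v:\C\to U$, with the following properties.
\begin{itemize}
\item[(i)] The control $v(s)=\mathbf v(X_s)$ is optimal at $(t,0)$, but
$Y^v(s)<u(s,X_s)$ a.s.\ for every $s\in(t,T)$.
\item[(ii)] The reward $\Phi'=\Phi-\mathbf v$ satisfies $\Phi'(X_T)<\Phi(X_T)$ a.s., but
$u'(t,0)=u(t,0)$.
\end{itemize}
\end{thm}

\begin{proof}
\textbf{Step 1.} We define the data. Multiplying $\omega$ by a constant, we may assume
$\omega\le1$. Put $\kappa(y)=\frac12\sgn(y)\omega(|y|)$. This function is nondecreasing
and absolutely continuous, it has modulus $\omega$, and $|\kappa|\le\frac12$. By Peano's
theorem there is a solution on $[0,\infty)$ of
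\[
\phi''(x)=2e^{-x}\big(1+\kappa(\phi(x))\big),\qquad\phi(0)=\phi'(0)=0.
\]
It is nonnegative, and $2(1-e^{-x})\le\phi'(x)\le3(1-e^{-x})$. With
$D(\gamma)=\gamma(0)-\min\gamma$, set
\[
\Phi(\gamma)=\phi(D(\gamma)),\qquad g(\gamma,y,v)=-e^{-D(\gamma)}(1+\kappa(y))-v.
\]
Then $g<0$, and (H2) and (H4) hold.

On $[t,T]$ we have $X=W-W(t)$ and $D_s:=D(X_s)=X(s)+\ell(s)$, where
$\ell(s)=-\min_{[t,s]}X$. The process $\ell$ increases only when $D_s=0$, and
$\ell(s)>0$ a.s.\ for $s>t$. Since $\phi'(0)=0$, It\^o's formula shows that $\phi(D_s)$
solves \eqref{V}. Thus $V(s)=\phi(D_s)$ and $u(t,0)=0$.

\medskip
\textbf{Step 2.} We construct a barrier. For $\e,x\ge0$ let
\[
k(\e,x)=e^{-x}\big[\kappa(\phi(x))-\kappa(\phi(x)-\e)\big],\qquad
w(\e,x)=2\e+2\int_x^\infty(x'-x)k(\e,x')dx'.
\]
Then $w\ge2\e$, $w(0,\cdot)=0$ and $\frac12w_{xx}=k$. Since $2xe^{-x}\le\phi'(x)$,
\[
w_\e(\e,x)=2+2\int_x^\infty(x'-x)e^{-x'}\kappa'(\phi(x')-\e)dx'\le2+\int_\R\kappa'\le3.
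\]
The substitution $y=\phi(x')$ shows that $w_\e$ is continuous, because translation is
continuous in $L^1$.

We have $\phi(1)>\frac12$, and $\phi'\le C\sqrt\phi$ on $[0,1]$. For $y\ge\e$, the
subadditivity of $\omega$ gives
\[
\int_0^y[\kappa(y')-\kappa(y'-\e)]dy'=\int_0^\e[\kappa(y-a)+\kappa(a)]da\ge\e\kappa(y).
\]
Substituting $y=\phi(x)$ and integrating by parts, we find for $0<\e\le\frac14$ that
\[
-w_x(\e,0)=2\int_0^\infty k(\e,x)dx
\ge c\int_0^{1/2}\frac{\kappa(y)-\kappa(y-\e)}{\sqrt y}dy
\ge\frac{c\,\e}2\int_\e^{1/2}\frac{\kappa(y)}{y^{3/2}}dy\ge3c_1\e I(\e),
\]
with a constant $c_1>0$.

As \eqref{O} fails, $\e\mapsto\int_0^\e da/(c_1aI(a))$ is finite on $[0,\frac14]$. Let
$\eta$ be its inverse, continued by the constant $\frac14$. Then $\eta(0)=0$, $\eta>0$
on $(0,\infty)$, and $0\le\eta'\le c_1\eta I(\eta)$. Since $aI(a)\le2\sqrt a$, the
function $\eta$ is Lipschitz. Define $\mathbf v(\gamma)=\eta((-\min\gamma)^+)$. The
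control $v(s)=\eta(\ell(s))$ is continuous, nondecreasing, and positive for $s>t$.

\medskip
\textbf{Step 3.} We show that $v$ is optimal. Let
\[
\bar\Delta(s)=w(v(s),D_s)-\int_t^sv(r)dr.
\]
Then $\bar\Delta(t)=0$, and $\bar\Delta\ge v$ because $T-t\le1$. In It\^o's formula the
terms carried by $\{D_s=0\}$ add up to $[w_x(v,0)+w_\e(v,0)\eta'(\ell)]d\ell$, which is
nonpositive by Step 2. So $\underline Y=V-\bar\Delta$ satisfies, in the sense of measures,
\[
d\underline Y-\underline Z\,dW\ge\big[e^{-D_s}(1+\kappa(V-v))+v\big]ds
\ge-g(X_s,\underline Y,v)ds,
\]
with a bounded $\underline Z$. Moreover $\underline Y(T)\le\Phi'(X_T)$.

Let $Y'$ be the utility of $v$ for the reward $\Phi'$. As $g$ is nonincreasing in $y$,
Tanaka's formula shows that $(\underline Y-Y')^+$ is a submartingale. It vanishes at
$T$, so $\underline Y\le Y'$. Consequently
\[
0=\underline Y(t)\le Y'(t)\le\min\{Y^v(t),u'(t,0)\}\le\max\{Y^v(t),u'(t,0)\}\le u(t,0)=0.
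\]
This proves (ii) and the optimality of $v$.

Finally, $\Delta=V-Y^v\ge0$ has the continuous drift
$e^{-D_s}[\kappa(V)-\kappa(V-\Delta)]-v$. Fix $s\in(t,T)$. On $\{\Delta(s)=0\}$ this
drift is strictly negative on a random interval of positive length starting at $s$. A
nonnegative supermartingale starting from $0$ stays at $0$, and then has zero drift.
Hence $\PP(\Delta(s)=0)=0$.
\end{proof}

\begin{rmk}\label{openloop}\rm
If $\delta=0$, the same proof works with $D_s=|X(s)|$ and with $\ell$ the local time of
$X$ at $0$. It gives an optimal control as in (i), which now depends on the history of
$X$. So \eqref{O} is necessary for Theorem \ref{main}(i) also without delay.
\end{rmk}

\subsection{Problems without delay}

For feedback controls and for value functions, the threshold disappears when $\delta=0$.
We use the following assumption.
\begin{itemize}
\item[(H5)] $\delta=0$, and $\omega(y)=y^\alpha\wedge1$ for some $\alpha\in(0,1]$. The
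functions $b,\sigma,g$ are H\"older continuous in $s$, locally uniformly in the other
variables. Moreover $G(s,x,u(s,x))\ne0$ for all $s<T$ and $x\in\R^n$.
\end{itemize}
A \emph{forward cone} at $(t_0,x_0)$ is a set
$\{(t_0+r^2,x_0+r\xi):0<r<r_0,\ \xi\in\mathcal B\}$, where $\mathcal B\subset\R^n$ is a
closed ball of positive radius.

\begin{lem}\label{cone}
Assume (H1)--(H5). Let $w\ge0$ be continuous on $[0,T]\times\R^n$. Suppose that
$w(s,X(s))$ is a gap process for the control $v\equiv v_0$ and every starting point. If
$w(t_0,x_0)=0$ with $t_0<T$, then $w$ has a zero in every forward cone at $(t_0,x_0)$.
\end{lem}

\begin{thm}\label{nodelay}
Assume (H1)--(H5), and let $t<T$ and $x\in\R^n$.
\begin{itemize}
\item[(i)] Let $\mathbf v:[0,T]\times\R^n\to U$ be continuous, and Lipschitz in the state
uniformly in time. If this feedback is optimal at $(t,x)$, it is optimal at every
$(s,x')$ with $s>t$.
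\item[(ii)] If $\Phi'\le\Phi$ is Lipschitz and $u'(t,x)=u(t,x)$, then $\Phi'=\Phi$.
\end{itemize}
\end{thm}

\begin{proof}
In (ii) let $w=u-u'$. In (i) let $w=u-u^{\mathbf v}$, where $u^{\mathbf v}(s,x')$ is the
utility of the feedback started at $(s,x')$. These functions are continuous by
\eqref{stab}. By the change of measure in Section \ref{s2}, along the diffusion with
control $v_0$ the process $u^{\mathbf v}(s,X(s))$ solves the BSDE with generator
$g+z\theta$ evaluated at $\mathbf v(s,X(s))$. So Lemma \ref{cone} applies in both cases.

We conclude by a sliding argument as in Nirenberg \cite{Nir}. We have $w(t,x)=0$.
Suppose that $w(t_1,x_1)>0$ for some $t_1\in(t,T]$. Let $x(\cdot)$ be the affine path
from $(t,x)$ to $(t_1,x_1)$. Choose $\varrho>0$ such that $w(t_1,x')>0$ for
$|x'-x_1|\le\varrho$. In the compact tube
$\{(s,x'):t\le s\le t_1,\ |x'-x(s)|\le\varrho\}$, take a zero $(t_0,x_0)$ of $w$ with
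$t_0$ maximal. Then $t_0<t_1$.

The tube contains a forward cone at $(t_0,x_0)$. This is clear if
$|x_0-x(t_0)|<\varrho$, and otherwise we take $\mathcal B$ inside
$\{\xi:\xi\cdot(x_0-x(t_0))<0\}$. This cone contains no zero of $w$, contrary to Lemma
\ref{cone}. Hence $w=0$ on $(t,T]\times\R^n$.
\end{proof}

\section{Applications}\label{s4}

Consider the delayed Ramsey model of \cite[Section 4]{WWZ}, in the form
\[
dX(s)=[\pi(s)f(X_s)-c(s)]ds+\sigma(X_s)dW(s),\qquad(\pi,c)\in[a_1,a_2]\times[b_1,b_2].
\]
Assume that $f$ and $\sigma$ are bounded and Lipschitz, that $\inf\sigma>0$, and that
$\Phi$ is Lipschitz. In place of the Epstein--Zin aggregator used there, take
$g(y,c)=\mathfrak u(c)-\kappa(y)$. Here $\mathfrak u$ is continuous, and the discount
$\kappa$ is nondecreasing, locally $\frac12$-H\"older and of polynomial growth. It may
have square-root cusps, or be the Cantor function.

Conditions (H1)--(H4) and \eqref{O} hold, and $G(y)=\bar{\mathfrak u}-\kappa(y)$ with
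$\bar{\mathfrak u}=\max_{[b_1,b_2]}\mathfrak u$. The zeros of $G$ are the satiation
levels, at which the best consumption rate exactly offsets the discount. By Theorem
\ref{main}, the investor has no incentive to revise an optimal plan before her value
reaches such a level.

Suppose further that $\Phi\le y_0$, $\kappa(y_0)<\bar{\mathfrak u}$, and
$\kappa(y_1)<\bar{\mathfrak u}$ for $y_1=y_0+T(\bar{\mathfrak u}-\kappa(y_0))$.
Comparison with the supersolution $y_0+(T-s)(\bar{\mathfrak u}-\kappa(y_0))$ gives
$u\le y_1$. Then $\tau_*=T$, and every optimal plan is time consistent.

\section{Proof of the auxiliary results}\label{s5}

\begin{proof}[Proof of Lemma \ref{value}]
By uniqueness, $(X,V)$ is a functional of the increments of $B$ after $t$, and this
functional does not depend on $v$. So $V(t)=\hat u(t,\gamma)$ is deterministic, and the
flow property gives $V(s)=\hat u(s,X_s)$. Written in terms of $B$, equation \eqref{bsde}
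has the generator $g+z\theta\le H$. Comparison gives $Y^v\le V$, and so $u\le\hat u$.

Conversely, choose a maximizer $v^*(s)$ in the definition of $H(s,X_s,V(s),\hat Z(s))$,
as a nonanticipative functional of $B$. Approximate it in $ds\otimes d\QQ$-measure by
$U$-valued adapted step functionals $v^k$ of $B$. By \eqref{stab} and dominated
convergence, the initial values of the BSDEs with generator $g+z\theta$ evaluated at
$v^k$ tend to $\hat u(t,\gamma)$.

Each of these values is the utility of an admissible control. Indeed, on each time step
$v^k$ is determined by $B$ up to the left endpoint. Given $W$, we can therefore solve
\eqref{state} and compute $B$ one step at a time. Thus $u\ge\hat u$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{gap}]
With $\zeta=\hat Z-Z$ we have
$d\Delta=[\mathfrak f-H(s,X_s,V,\hat Z)+\zeta\theta]ds+\zeta\,dW$. By (H4), the drift is
at most $\kappa(V)-\kappa(V-\Delta)+K|\zeta|$. On $[0,1)$ we have $0\le\chi'\le2$ and
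$\chi''=-2$, and both derivatives vanish on $(1,\infty)$. By the It\^o--Tanaka formula,
the drift of $\chi(\Delta/\e)$ is at most
\[
1_{\{\Delta<\e\}}\big[2f_\e(V)+2K|\zeta|/\e-|\zeta|^2/\e^2\big]\le2f_\e(V)+K^2.
\]
Since $\chi$ is bounded, we may localize and take expectations.
\end{proof}

\begin{proof}[Proof of Lemma \ref{semi}]
\textbf{Step 1.} We approximate by a smooth Markovian system. Let $t_j=t+j(T-t)/N$. For
$\mathbf x=(x_1,\dots,x_N)\in(\R^n)^N$, let $\iota\mathbf x$ be the path that equals the
initial segment up to $t$ and then interpolates $\gamma(0),x_1,\dots,x_N$ linearly at
the times $t_j$. Compose $b_0,\sigma,H$ with $(\iota\mathbf x)_s$, and $\Phi$ with
$(\iota\mathbf x)_T$. Truncate the values of $H$ to $[-N,N]$, and mollify all four
functions in $(\mathbf x,y,z)$ at scale $1/N$.

The resulting $b^N,\sigma^N,H^N,\Phi^N$ are smooth in $(\mathbf x,y,z)$, with bounded
derivatives. The map $\iota$ is $1$-Lipschitz for the norm $\max_j|x_j|$. Writing
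$\partial_j=\partial_{x_j}$, we therefore have, uniformly in $N$,
\begin{equation}\label{l1}
\begin{gathered}
\sum_j\big(|\partial_jb^N|+|\partial_j\sigma^N|+|\partial_j\Phi^N|\big)\le C,\qquad
\sum_j|\partial_jH^N|\le C(1+|z|),\\
|\sigma^N|+|H^N_z|\le C,\qquad H_y^N\le\mu.
\end{gathered}
\end{equation}
Let $dX^N=b^N(s,\mathbf X)ds+\sigma^N(s,\mathbf X)dB$ with $X^N_t=\gamma$, where
$\mathbf X(s)=(X^N(s\wedge t_j))_{1\le j\le N}$. Let $(V^N,Z^N)$ solve the BSDE driven by
$B$ with data $\Phi^N,H^N$ along $\mathbf X$.

By Gronwall's inequality and the continuity of $X$, both
$\sup_s|X^N(s)-X(s)|$ and $\sup_s\|(\iota\mathbf X(s))_s-X_s\|$ tend to $0$ in every
$L^p(\QQ)$. Also $|H^N|\le C(1+\max_j|x_j|+|y|^m+|z|)$ uniformly in $N$. So \eqref{stab}
and uniform integrability give $Z^N\to\hat Z$ in $L^2(ds\otimes d\QQ)$.

\medskip
\textbf{Step 2.} We derive the adjoint equations. The process $\mathbf X$ is a diffusion
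whose $j$th block has coefficients $1_{\{s<t_j\}}(b^N,\sigma^N)$. Let $\nabla$ denote
differentiation in its initial value, and put
$(P^1,\dots,P^N)=\nabla V^N(\nabla\mathbf X)^{-1}$. Let $Q^j=(Q^{j,k})_{k\le d}$ be the
integrand of $P^j$ with respect to $B$, and set
\[
P(s)=\sum_{t_j>s}P^j(s),\qquad Q(s)=\sum_{t_j>s}Q^j(s).
\]
The representation formula for $Z$ (\cite[Section 5]{EPQ}, \cite{MZ}) states that
$Z^N=P\sigma^N$. All these processes have moments of every order.

Let $\tilde B=B-\int_t^\cdot(H_z^N)^*ds$, a Brownian motion under a measure
$\tilde\QQ$. It\^o's formula gives $P^j(T)=\partial_j\Phi^N$ and
\begin{gather*}
-dP^j=(H_y^NP^j+S^j)ds-Q^jd\tilde B,\\
S^j=\partial_jH^N+P\,\partial_jb^N+\sum_k(Q^k+H^N_{z_k}P)\,\partial_j\sigma^{N,k},
\end{gather*}
where $Q^k$ and $\sigma^{N,k}$ are the parts of $Q$ and $\sigma^N$ multiplying $dB^k$.
By \eqref{l1}, $\sum_j|S^j|\le C(1+|P|+|Q|)$. Since $H^N_y\le\mu$, the formula for
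linear BSDEs gives
\[
|P^j(t_j)|\le e^{\mu T}\tilde\E[\xi_j\,|\,\mathscr F_{t_j}],\qquad
\xi_j=|\partial_j\Phi^N|+\int_{t_j}^T|S^j|dr.
\]
Let $J=\sum_jP^j(t_j)1_{[t_j,T]}$. The dual Doob inequality
$\|\sum_j\tilde\E[\xi_j|\mathscr F_{t_j}]\|_2\le2\|\sum_j\xi_j\|_2$, applied to the
indices with $t_j>s$, yields
\begin{equation}\label{jumps}
\tilde\E\big(\Var_{(s,T]}J\big)^2\le C+C\,\tilde\E\Big(\int_s^T(|P|+|Q|)dr\Big)^2.
\end{equation}

\medskip
\textbf{Step 3.} We obtain uniform bounds. With $S(s)=\sum_{t_j>s}S^j(s)$ we have
\begin{equation}\label{P}
-dP=(H_y^NP+S)ds-Q\,d\tilde B+dJ,\qquad P(T)=0.
\end{equation}
Put $M(s)=\tilde\E[\sup_{r\ge s}|P(r)|^2+\int_s^T|Q|^2dr]<\infty$. Apply It\^o's formula
to $|P|^2$, and use $H_y^N\le\mu$, the Burkholder--Davis--Gundy and Young inequalities,
and \eqref{jumps}. For $0<h\le1$ this gives
\[
M(s)\le C+C\,\tilde\E\Big(\int_s^T(|P|+|Q|)dr\Big)^2\le C+Ch\,M(s)+C\,M((s+h)\wedge T).
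\]
Choosing $h$ small and iterating backward, we get $M(t)\le C$ uniformly in $N$. The
density $d\PP/d\tilde\QQ$ has moments of all orders, bounded in $N$. Hence $\sup|P|$,
$(\int|Q|^2ds)^{1/2}$ and $\Var J$ are bounded in $L^{3/2}(\PP)$.

Let $R^N$ be the $\ell^1$ norm of $P$. Write \eqref{P} in terms of $W$, and apply the
Tanaka--Meyer formula to each coordinate. Using $H_y^N\le\mu$ again, we see that
$R^N+A^N$ is a $\PP$-submartingale, where
\[
A^N(s)=C\int_t^s(1+|P|+|Q|)dr+C\Var_{(t,s]}J.
\]
Consequently, for all $s_0<\dots<s_l$ in $[t,T]$,
\begin{equation}\label{quasi}
\sum_i\E\big|\E[R^N(s_{i+1})-R^N(s_i)\,|\,\mathscr F_{s_i}]\big|
\le\E\sup R^N+2\,\E A^N(T)\le C.
\end{equation}

\medskip
\textbf{Step 4.} We pass to the limit. By Steps 1 and 3,
$P\sigma=Z^N+P(\sigma-\sigma^N)\to\hat Z$ in $L^1(ds\otimes d\PP)$. So $P$ converges to
$\hat P=\hat Z\sigma^*(\sigma\sigma^*)^{-1}$, and $\hat Z=\hat P\sigma$. By (H3), the
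$\ell^1$ norm $\hat R$ of $\hat P$ is comparable to $|\hat Z|$.

Along a subsequence, $R^N(s)\to\hat R(s)$ in $L^1(\PP)$ for all $s$ in a set $\mathbb T$
of full measure. On $\mathbb T$ the process $\hat R$ is bounded in $L^{3/2}$ and
satisfies \eqref{quasi}. Its right limits along a countable dense subset of $\mathbb T$
therefore define a c\`adl\`ag quasimartingale $R$, which is a semimartingale by Rao's
theorem (see \cite[Appendix II]{DM}). By \eqref{quasi}, uniform integrability and the
right continuity of the filtration, $\sum_{s\in\mathbb T}\E|R(s)-\hat R(s)|\le C$. Thus
$R=\hat R$, $ds\otimes d\PP$-a.e. The martingale representation theorem gives the stated
form of $R$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{occ}]
Mollification preserves the hypothesis on $f$, so we may assume that $f$ is smooth with
bounded derivatives. For a polynomial $p$ write
\[
\langle p\rangle=\int_0^\infty f(y-\nu r^2a)\,p(a)e^{-a}da.
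\]
Cutting $[0,\infty)$ into intervals of length $1/\nu$, we get
$|\langle p\rangle|\le C_p\psi(r)$. Let $h=F_y=\langle1\rangle\ge0$. Integration by parts
in $a$ gives
\[
\nu r^2F_{yy}=f-h,\qquad rF_{yr}=-2\langle1-a\rangle,\qquad
F_r=-2\nu r\langle a\rangle,\qquad F_{rr}=\nu\langle6a-4a^2\rangle.
\]
Since $\psi$ is nonincreasing, $r\psi(r)\le\|\psi\|_{L^1}$. Together with the
Cauchy--Schwarz inequality $\langle1-a\rangle^2\le\langle1\rangle\langle(1-a)^2\rangle$,
this yields
\[
rh+|F_r|\le C\|\psi\|_{L^1},\qquad|F_{rr}|\le C\psi,\qquad(rF_{yr})^2\le Ch\psi.
\]
Along $(V,R)$ we therefore have
\begin{align*}
\beta F_y&\ge ch-C\|\psi\|_{L^1},\\
\tfrac12|Z|^2F_{yy}&\ge\frac c{2K^4}f-\frac c2h,\\
F_{yr}\,Z\cdot q+\tfrac12F_{rr}|q|^2&\ge-\frac c2h-C\psi(R)|q|^2.
\end{align*}
For $R>0$, the second line follows from $c/K^4\le|Z|^2/(\nu R^2)\le c$. For $R=0$ it
holds because $Z=0$, $h=f$ and we may assume $K\ge1$.

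The terms in $h$ cancel on addition. As $\Psi''=\psi$, a large $C_1$ absorbs the term
in $|q|^2$. Finally $|\Lambda_r|\le C\|\psi\|_{L^1}$, so the contribution of $A$,
including its jumps, is at least $-C\|\psi\|_{L^1}\Var_{(\rho,\tau]}A$. Since $\Lambda$
is bounded on $\R\times[0,N]$, It\^o's formula and localization prove the claim with
$c_0=c/(2K^4)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cone}]
\textbf{Step 1.} We record the regularity of $u$. By (H2), (H4) and (H5), $H$ is locally
H\"older in all variables. Truncate and mollify the data. The value functions of the
approximating BSDEs are classical solutions of semilinear equations, they are locally
bounded uniformly, and they converge to $u$ by \eqref{stab}. As $H$ has linear growth in
$z$, the interior $W^{1,2}_p$ estimates and then the Schauder estimates \cite{LSU} apply
uniformly. So $u$ is locally of class $C^{1+\beta/2,\,2+\beta}$ on $[0,T)\times\R^n$ for
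some $\beta>0$, and
\[
u_s+\tfrac12\operatorname{tr}(\sigma\sigma^*D^2u)+\nabla u\,b_0+H(s,x,u,\nabla u\,\sigma)=0,
\qquad\hat Z=\nabla u\,\sigma.
\]
Translate so that $(t_0,x_0)=(0,0)$. Exactly one of the following holds at this point:
\begin{itemize}
\item[(a)] $\nabla u\ne0$;
\item[(b)] $\nabla u=0$, and $D^2u$ has a unit eigenvector $e$ with nonzero eigenvalue;
\item[(c)] $\nabla u=0$ and $D^2u=0$, and then $u_s=-G\ne0$.
\end{itemize}
In cases (a) and (c), let $e$ be any unit vector.

Suppose that $w>0$ on a forward cone. Shrinking $\mathcal B$ and changing the sign of
$e$ if necessary, we may assume $\mathcal B\subset\{e\cdot\xi>2a,\ |\xi|<L/2\}$ for some
$a,L>0$. Put
\[
\mathfrak m(r)=\min_{\xi\in\mathcal B}w(r^2,r\xi)>0.
\]
All processes below are stopped inside a fixed bounded set, so one function $\kappa$
serves throughout.

\medskip
\textbf{Step 2.} We bound $\mathfrak m$ from above. Start $X$ at $(0,0)$, and stop it at
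time $r^2$ or on leaving the unit ball. For small $r$, it reaches time $r^2$ in
$r\mathcal B$ with probability at least $c$. Apply Lemma \ref{gap} with
$\e=\mathfrak m(r)$, and use $f_\e\le C/\e$. This gives
$c\le K^2r^2+Cr^2/\mathfrak m(r)$. Hence
\begin{equation}\label{upper}
\mathfrak m(r)\le Cr^2\quad\text{for small }r.
\end{equation}

\medskip
\textbf{Step 3.} We bound $\mathfrak m$ from below. Fix $\lambda\in(0,\frac12]$. Start
$X$ at time $s_0=\lambda^2r^2$ from $\lambda r\xi$, where $\xi\in\mathcal B$. Let $\tau$
be the minimum of $r^2$ and the exit time from
\[
\mathcal D=\{x:|x|<Lr,\ e\cdot x>a\lambda r\}.
\]
As $r\to0$, the parabolically rescaled diffusion converges to a Brownian motion with
covariance $\sigma\sigma^*(0,0)$. It starts at distance at least $a\lambda$ from the flat
part of the rescaled boundary. The Dirichlet heat kernel is bounded below by a multiple
of this distance. So there is $c_2>0$, independent of $\lambda$, such that
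\[
\PP(\tau=r^2,\ X(\tau)\in r\mathcal B)\ge c_2\lambda
\]
for all $\xi\in\mathcal B$ and all $r$ below a threshold depending on $\lambda$. We claim
that, for fixed $\lambda$,
\begin{equation}\label{small}
\sup_{\e>0,\ \xi\in\mathcal B}\E\int_{s_0}^\tau f_\e(V)ds\to0\quad\text{as }r\to0.
\end{equation}

In cases (a) and (b), let $l$ be the oscillation of $u$ on $[0,r^2]\times\mathcal D$.
Apply It\^o's formula to a second primitive of $f_\e$ whose derivative vanishes at
$V(s_0)$. By \eqref{fe},
\[
\E\int_{s_0}^\tau f_\e(V)|\hat Z|^2ds\le C\omega(l)(l+r^2).
\]
In case (a), $|\hat Z|\ge c$ and $l\le Cr$. In case (b),
$\nabla u(s,x)=x^*D^2u(0,0)+o(r)$ on $[0,r^2]\times\mathcal D$. Hence
$|\hat Z|\ge c\lambda r$ for small $r$, and $l\le Cr^2$. Both cases give \eqref{small}.

In case (c), $c\le|u_s|\le C$ near the origin. For $s_0+h\le s\le s_0+2h$, the density of
the killed diffusion is at most $Ch^{-n/2}\exp(-|x-\lambda r\xi|^2/(Ch))$; see
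\cite{LSU}. For fixed $x\in\mathcal D$, the substitution $y=u(s,x)$ and \eqref{fe} bound
the integral of $f_\e(u(s,x))$ over the part of this time interval before $r^2$ by
$C\omega(Ch)$. Integrating in $x$ and summing over $h=2^{-k}r^2$, $k\ge1$, we bound the
expectation in \eqref{small} by $Cr^{2\alpha}$. This proves the claim.

Now use Lemma \ref{gap} with $\e=\mathfrak m(r)$, together with $\chi(x)\le2x$. We obtain
$2\mathfrak m(\lambda r)/\mathfrak m(r)\ge c_2\lambda-o(1)$. Thus
$\mathfrak m(\lambda r)\ge\frac14c_2\lambda\,\mathfrak m(r)$ for all $r\le r_1$, with
$r_1>0$ depending on $\lambda$. Choose $\lambda<c_2/4$. Then
\[
\frac{\mathfrak m(\lambda^kr_1)}{\lambda^{2k}}\ge
\Big(\frac{c_2}{4\lambda}\Big)^k\mathfrak m(r_1)\to\infty,
\]
which contradicts \eqref{upper}.
\end{proof}

\section{Conclusion}

Under (H1)--(H4), condition \eqref{O} is exactly what ensures, for all problems, that
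optimality can be lost only at a zero of $G$. Among H\"older moduli the threshold is
$1/2$, with the endpoint included. Lipschitz feedbacks can lose optimality below this
threshold for every positive delay, whereas under (H5) they cannot for any positive
exponent. Our proofs use (H3) both to represent the value process and to compare its
volatility with a semimartingale. We have not determined the threshold for controlled or
degenerate volatility.

\end{document}
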